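\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{result}{Result}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\bsl}{\bfseries\itshape}
\newcommand{\Real}{\mathbb R}
\newcommand{\prob}{\mathbb P}
\newcommand{\esp}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\Par}{\mathcal P}
\newcommand{\tv}[1]{\|#1\|_{\rm TV}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ue}{\mathbf e}

\title{Real-Time Reinforcement Learning of Monotone Constrained Markov Decision
Processes:\\ Square-Root Regret Independent of the Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

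\begin{document}
\maketitle

\begin{abstract}
We study on-line learning of a constrained average cost Markov decision process
that satisfies the classical supermodularity conditions for a threshold policy to
be optimal. The state consists of a finite Markov environment and a level, which
ranges over an arbitrary closed subset of the real line. The costs and the
transition kernel are unknown and need not be continuous. We give an algorithm
that runs on one trajectory and has regret and constraint violation $O(\sqrt T)$,
up to logarithms. The constant is polynomial in the number of thresholds and the
mixing time. It does not depend on the number of levels, and no simulator or
coverage condition is needed.

The algorithm specifies each threshold by its rank in the distribution of the
level. We show that in these coordinates the state distribution evolves by a
contraction and all average costs are convex. Lower bounds show that the rate
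comes from supermodularity. Stochastic monotonicity alone leaves regret of order
at least $T^{2/3}$, and optimality of a threshold policy alone leaves nearly
linear regret.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the adaptive control of constrained Markov decision processes
(MDPs) whose structure forces a threshold policy to be optimal. We first describe
the model.

\paragraph{Constrained MDP.}
The state at time $n$ is $S_n=(X_n,E_n)$. The {\em level} $X_n$ lies in a closed
set $\X\subset\Real$, which may be finite, countable or a continuum. It may
represent a backlog, an estimation error or the wear of a machine. The
{\em environment} $E_n\in\{1,\ldots,K\}$ is a Markov chain, such as a fading
channel, whose transition probabilities depend on neither the level nor the
action. The action is $u_n\in\{0,\ldots,A\}$, where $A\ge1$. We write $d=KA$ for
the number of thresholds.

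When action $a$ is taken in state $s$, the next state and a vector of $L+1$ costs
in $[0,1]$ are drawn from a law that depends only on $(s,a)$. Both are observed.
The transition kernel is $P(\cdot\mid s,a)$ and the mean costs are $c_l(s,a)$,
$l=0,\ldots,L$. An {\em admissible} policy $\mathbf u$ may randomize and may use
the whole past. Its average costs are
\[
J_l(\mathbf u)=\limsup_{N\to\infty}\frac1N\sum_{n<N}\esp_{\mathbf u}\,c_l(S_n,u_n).
\]
For given bounds $\gamma_1,\ldots,\gamma_L$, the optimal cost is
\begin{equation}\label{eq:cmdp}
\gamma_0=\inf\{J_0(\mathbf u):\ J_l(\mathbf u)\le\gamma_l,\ l=1,\ldots,L\}.
\end{equation}

\paragraph{Objectives.}
The controller knows neither $P$ nor the $c_l$, and cannot reset the system. We
measure its performance over $T$ steps by
\begin{equation}\label{eq:regret}
\Reg(T)=\sum_{n<T}\ \max_{0\le l\le L}\big[\esp\,c_l(S_n,u_n)-\gamma_l\big]^+ .
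\end{equation}
This bounds both the usual expected regret and the expected violation of each
constraint. Slack at one time cannot cancel a violation at another.

Krishnamurthy and V\'azquez Abad \cite{KV} developed weak derivative algorithms
that learn a constrained MDP from one trajectory. In their case study they show by
supermodularity that the optimal policy has a threshold form, and propose to
exploit this form to make learning efficient. Their convergence results are
asymptotic and local. We ask how much such structure is worth. Can the cost of
learning the global optimum be made to depend on the number of thresholds, and not
at all on the number of levels?

\paragraph{Summary of Main Results.}
Under the standard supermodularity conditions the answer is yes. There are three
contributions.

\medskip\noindent{\bsl 1. Square-root regret on any set of levels}:
Theorem~\ref{thm:main} gives an algorithm with
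\[
\Reg(T)\le C\,\kappa^{-1}H^4d^{11}\,\sqrt T\,\log^{10}\big(4(L+1)dT\big).
\]
Here $H$ bounds the mixing time of threshold policies, $\kappa$ is the margin by
which the constraints can be met, and $C$ is an absolute constant. The bound
involves no cardinality, density or modulus of continuity, and no lower bound on a
stationary probability. The algorithm also returns a nearly optimal stationary
threshold policy. It uses the levels only by comparing them with one another.

\medskip\noindent{\bsl 2. Rank coordinates}:
We specify a threshold by the fraction of the current state distribution that lies
above it. Theorem~\ref{thm:convex} shows that holding these fractions fixed makes
the state distribution converge geometrically in Kolmogorov distance. It also shows
that (\ref{eq:cmdp}) is a convex program in the $d$ fractions. The first fact lets
us implement a point of the program without a model. The second lets us search for
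the best point.

\medskip\noindent{\bsl 3. Lower bounds}:
Theorem~\ref{thm:lower} shows that regret of order $\sqrt{dT}$ is unavoidable. If
the supermodularity conditions are weakened to monotonicity, the lower bound
becomes $T^{2/3}$. If one knows only that some threshold policy is optimal, it
becomes $T^{1-4/H}/H$, even with a single threshold.

\paragraph{Context. Learning the Model vs Learning the Thresholds.}
The model class is nonparametric. A monotone function can be estimated from $n$
noisy samples only at rate $n^{-1/3}$, so estimating the model suggests regret
$T^{2/3}$. Treating the threshold policies as unrelated arms gives on the order of
$|\X|^d$ arms. The frozen phantoms of \cite{KV} wait for the trajectory to return
to the level at which they were created, and on a continuum it may never do so. Our
algorithm estimates only quantiles and averages. Their errors, measured in
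probability and in cost respectively, are of order $n^{-1/2}$ for every
distribution.

\section{Problem Formulation and Discussion}\label{sec:form}

In this section we state the assumptions, define the rank coordinates and outline
the algorithm. We then compare the result with earlier work.

\subsection{Monotone MDPs and Threshold Policies}

Call a bounded function $\varphi(x,k,a)$ {\em regular} if it is nondecreasing in
$x$ and, for each $a\ge1$, the difference $\varphi(x,k,a)-\varphi(x,k,a-1)$ is
nonincreasing in $x$.

\begin{assumption}\label{as:mono}
The costs $c_0,\ldots,c_L$ are regular. For every $y\in\Real$ and every $k'$, so is
the tail probability
$(x,k,a)\mapsto\prob(X_{n+1}>y,\,E_{n+1}=k'\mid S_n=(x,k),\,u_n=a)$.
\end{assumption}

For $K=1$ these are the textbook conditions for a monotone optimal policy, written
for costs; see \cite{Ser76} and \cite[Theorem 4.7.4]{Put94}. The environment need
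not be ordered.

Let $\V$ be the set of functions $v(x,k)$ with values in $[0,1]$ that are
nondecreasing in $x$. Each $v(\cdot,k)$ is a mixture of indicators of half-lines.
Hence
\begin{equation}\label{eq:Pv}
v\in\V\quad\Longrightarrow\quad Pv(s,a)=\int v(s')\,P(ds'\mid s,a)\ \text{ is regular.}
\end{equation}

To allow randomization at a threshold, attach to each observed level an independent
{\em mark} $\omega$, uniform on $[0,1]$. Order the pairs $(x,\omega)$
lexicographically. A {\em threshold rule} $t$ consists of points
$t_{k,1}\le\cdots\le t_{k,A}$ of $(\Real\times[0,1])\cup\{\pm\infty\}$ for each
$k$. In state $(x,k)$ it takes the action
\[
u=\#\{a:\ (x,\omega)>t_{k,a}\}.
\]
Let $P_t$ be the resulting kernel on states. Let $P_0$ be the kernel of the
threshold rule that always takes action $0$. We write
$\tv{\mu-\mu'}=\sup_B|\mu(B)-\mu'(B)|$.

\begin{assumption}\label{as:mix}
For a known integer $H$, every threshold rule $t$ and all states $s,s'$ satisfy
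$\tv{P_t^H(s,\cdot)-P_t^H(s',\cdot)}\le1/2$.
\end{assumption}

Thus $P_t$ has a unique stationary law $\pi_t$, and $P_t^n$ contracts total
variation by the factor
\[
r_n=2^{-\lfloor n/H\rfloor},\qquad\text{where}\quad\sum_{n\ge0}r_n=2H .
\]
In particular the environment converges to a unique stationary law $\nu$. Nothing
is assumed about the mixing of other policies.

\begin{assumption}\label{as:slater}
For a known $\kappa\in(0,1]$, some admissible policy has $J_l\le\gamma_l-\kappa$
for $l=1,\ldots,L$. If $L=0$ we put $\kappa=1$.
\end{assumption}

\subsection{Rank Parameterized Policies}\label{sec:rank}

Let $\M$ be the set of state laws whose environment marginal is $\nu$, and let
\[
\Par=\{p\in\Real^d:\ 1\ge p_{k,1}\ge\cdots\ge p_{k,A}\ge0\ \text{ for all }k\}.
\]
A law of $(X,E,u)$ with state marginal in $\M$ has {\em frequencies} $p\in\Par$ if
$\prob(E=k,u\ge a)=\nu_kp_{k,a}$ for all $k$ and all $a\ge1$.

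For $\mu\in\M$, let $x^\mu_k(w)$, $0<w<1$, be the quantile function of the level
given $E=k$. Take $E\sim\nu$ and an independent uniform {\em rank} $W$. Define
$z_{\mu,p}$ to be the law of
\begin{equation}\label{eq:rank}
X=x^\mu_E(W),\qquad E,\qquad u=\#\{a:\ W>1-p_{E,a}\}.
\end{equation}
Thus, in environment $k$, the top fraction $p_{k,a}$ of the levels receives an
action of at least $a$. The law of the next state is
\[
\Gamma_p\,\mu=z_{\mu,p}P\in\M .
\]
The map $\Gamma_p$ is nonlinear, because the thresholds move with $\mu$. From
(\ref{eq:rank}),
\begin{equation}\label{eq:pp}
\tv{z_{\mu,p}-z_{\mu,p'}}\le\sum_{k,a}\nu_k\,|p_{k,a}-p'_{k,a}| .
\end{equation}

Write $\mu\otimes t$ for the law of state and action when the threshold rule $t$ is
applied to $\mu\in\M$. If its frequencies are $p$, then
\begin{equation}\label{eq:same}
\mu\otimes t=z_{\mu,p},
\end{equation}
since both laws give the event $\{X>y,E=k,u\ge a\}$ the probability
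$\min\{\mu(X>y,E=k),\,\nu_kp_{k,a}\}$. Because of the marks, every $p$ is attained
by some $t$.

\subsection{User's Guide}\label{sec:guide}

{\em Input parameters}: $K,A,H,\kappa$, the bounds $\gamma_1,\ldots,\gamma_L$ and
the horizon $T$. Put
\begin{equation}\label{eq:params}
\Lambda=\lceil\log_2(4(L+1)dT)\rceil,\quad \ell=4H\Lambda,\quad
G=400\,d^2H^2\sqrt\Lambda,\quad \zeta_i=G\,2^{-i}.
\end{equation}

{\em Step 1. Choose frequencies}: The search of Sec.\ref{sec:det} opens
{\em sessions} at points $p\in\Par$. A session consists of {\em rounds}
$i=0,1,\ldots$, which the search requests in order. Rounds of different sessions
may be interleaved.

{\em Step 2. Run the system}: The requested round is carried out on the trajectory
as in Sec.\ref{sec:impl}. Round $i$ refines the thresholds that implement $p$, and
estimates the average costs at $p$ to accuracy $\zeta_i$.

{\em Step 3. Update}: Substitute these estimates in the penalized objective
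(\ref{eq:F}), pass the value to the search, and return to Step 1.

{\em Step 4. Output}: Stop at time $T$. Among the rounds that were started, take
one with the largest index $i$ and return its input rule $\hat t$.

\subsection{Discussion of Other Approaches in the Literature}

For finite MDPs, regret $\sqrt T$ is known without constraints \cite{JOA10} and
with constraints \cite{CJL22}. These bounds grow polynomially with the number of
states, as do recent single trajectory sample bounds \cite{Wan26}. On a continuum,
discretization gives $T^{3/4}$ for Lipschitz models \cite{OR12}, and exponents
approaching $2/3$ for smoother kernels \cite{LOR15}. The global guarantees for
policy gradient in \cite{BR24} require an initial distribution that covers the
optimal policy.

Several algorithms exploit monotone structure, including \cite{JP15} and
\cite{RBKC}. They keep a value for each state, and their guarantees are asymptotic.
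In \cite{AGR22} the leading term of the regret is independent of the number of
states, for a particular birth and death queue.

The closest work is that of Agrawal and Jia \cite{AJ22}. They obtain regret
$\sqrt T$ against the best base-stock policy in a lost sales inventory model by
treating it as a convex bandit problem, and we follow this general plan. In their
model the form of the dynamics is known, and the cost is convex in one parameter
that the controller sets directly. Here the dynamics are unknown, there are several
thresholds and constraints, and the benchmark is the best admissible policy.
Convexity in the thresholds cannot hold in general, since Assumption~\ref{as:mono}
survives any increasing relabelling of the levels. It holds in the ranks, and the
thresholds that correspond to given ranks must themselves be learned. We know of no
earlier $\sqrt T$ bound under Assumption~\ref{as:mono} that is independent of the
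number of levels, even for $K=A=1$ and $L=0$.

\section{Contraction and Convexity in Rank Coordinates}\label{sec:convex}

In this section we reduce (\ref{eq:cmdp}) to a convex program on $\Par$.

\medskip\noindent{\bf Notation}: For $\mu,\mu'\in\M$ define the one-sided distance
\[
D(\mu,\mu')=\sup_{v\in\V}(\mu-\mu')v=\sum_k\ \sup_y\ (\mu-\mu')(X>y,E=k).
\]
The equality again uses mixtures of half-lines. The function $D$ is nonnegative,
satisfies the triangle inequality and is at most $\tv{\mu-\mu'}$. We write
$\mu\preceq\mu'$ if $D(\mu,\mu')=0$; this is stochastic order within each
environment. The metric
\[
\Delta(\mu,\mu')=D(\mu,\mu')+D(\mu',\mu)
\]
is equivalent to the uniform distance between distribution functions. It is
complete on $\M$ because $\X$ is closed.

Let $\mu\vee\mu'\in\M$ have the quantile functions $\max(x^\mu_k,x^{\mu'}_k)$. Each
of its tails is the larger of the corresponding tails of $\mu$ and $\mu'$, so
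\begin{equation}\label{eq:join}
D(\mu\vee\mu',\mu')=D(\mu,\mu').
\end{equation}

\begin{lemma}\label{lem:one}
Let $\varphi$ be regular with values in $[0,1]$, and let $\mu,\mu'\in\M$ and
$p\in\Par$.
\begin{enumerate}
\item[(a)] If $z$ has state marginal $\mu$ and frequencies $p$, then
$z_{\mu,p}\varphi\le z\varphi$.
\item[(b)] $(z_{\mu,p}-z_{\mu',p})\varphi\le(\mu\vee\mu'-\mu')\,\varphi(\cdot,0)\le D(\mu,\mu')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write
$\varphi(s,u)=\varphi(s,0)+\sum_{a\ge1}\mathbf 1_{\{u\ge a\}}[\varphi(s,a)-\varphi(s,a-1)]$
and condition on $E=k$. The mean of the first term is fixed by $\mu$. Each bracket
is nonincreasing in the level. Its integral over an event of probability $p_{k,a}$
is therefore smallest when the event consists of the highest levels. The law
(\ref{eq:rank}) makes this choice for every $a$.

(b) Use the same $(E,W)$ in (\ref{eq:rank}) for $\mu$ and $\mu'$. This gives levels
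$x$ and $x'$ and a common action $a$. By regularity,
\[
\varphi(x,k,a)-\varphi(x',k,a)\le\varphi(x\vee x',k,a)-\varphi(x',k,a)
\le\varphi(x\vee x',k,0)-\varphi(x',k,0).
\]
Take expectations, and then use $\varphi(\cdot,0)\in\V$ and (\ref{eq:join}).
\end{proof}

\begin{theorem}\label{thm:convex}
Let Assumptions \ref{as:mono} and \ref{as:mix} hold.
\begin{enumerate}
\item[(a)] For all $p\in\Par$, $\mu,\mu'\in\M$ and $n\ge0$,
\begin{equation}\label{eq:contract}
D(\Gamma_p^n\mu,\Gamma_p^n\mu')\le r_n\,D(\mu,\mu').
\end{equation}
Hence $\Gamma_p$ has a unique fixed point $\pi^p$, and $\Gamma^n_p\mu\to\pi^p$ for
every $\mu\in\M$.
\item[(b)] The functions $\Phi_l(p)=z_{\pi^p,p}\,c_l$ are convex and continuous on
$\Par$. For each $p$, some stationary threshold policy has $J_l=\Phi_l(p)$ for all
$l$.
\item[(c)] For every admissible policy $\mathbf u$ and every initial law, there is
a $p\in\Par$ with $\Phi_l(p)\le J_l(\mathbf u)$ for all $l$.
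\end{enumerate}
Consequently
$\gamma_0=\min\{\Phi_0(p):\ p\in\Par,\ \Phi_l(p)\le\gamma_l,\ l=1,\ldots,L\}$
whenever (\ref{eq:cmdp}) is feasible.
\end{theorem}

\begin{remark}
1. In the language of \cite{KV}, Lemma~\ref{lem:one}(b) pairs the nominal system
with a phantom of the same rank. Under a fixed threshold, nearby copies may take
different actions and separate. Copies of equal rank take the same action, and no
action preserves more of their difference than action $0$.

2. Lemma~\ref{lem:one}(a) is the rearrangement inequality of Lorentz \cite{Lor53}.
The comparison of ordered laws follows the theory of monotone chains \cite{Dal68},
and the mixing of occupation measures is standard \cite{Alt99}. For one threshold,
the tradeoff between cost and activity has been studied in connection with
indexability \cite{NM06,AM22}.

3. For $K=A=1$, the map $\Gamma_p$ is the fluid limit of a restless bandit with
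identical arms in which the highest fraction $p$ of the arms is activated. Part (a)
proves for this model the discrete time form of the global attractor property
assumed in \cite{WW90,Ver16}.
\end{remark}

\begin{proof}
(a) Write $\Gamma=\Gamma_p$. By (\ref{eq:Pv}) we may take $\varphi=Pv$ in
Lemma~\ref{lem:one}(b), for any $v\in\V$. This shows that $\Gamma$ preserves
$\preceq$. It also shows that
\[
(\Gamma\hat\mu-\Gamma\mu')v\le(\hat\mu-\mu')P_0v\qquad\text{whenever }\mu'\preceq\hat\mu .
\]
Since $P_0v\in\V$ and the order is preserved, this inequality can be iterated. With
$\hat\mu=\mu\vee\mu'$ we obtain
\[
(\Gamma^n\mu-\Gamma^n\mu')v\le(\Gamma^n\hat\mu-\Gamma^n\mu')v\le(\hat\mu-\mu')P_0^nv .
\]
The function $P_0^nv$ is nondecreasing in $x$, and its range has length at most
$r_n$. The right side is therefore at most $r_nD(\hat\mu,\mu')$, and
(\ref{eq:join}) gives (\ref{eq:contract}). So $\Gamma^H$ contracts the complete
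metric $\Delta$, and Banach's theorem gives the rest of (a).

Parts (b) and (c) follow from one inequality. If $z$ has state marginal $\mu\in\M$
and frequencies $p$, then
\begin{equation}\label{eq:key}
\Phi_l(p)\le z\,c_l+2H\,D(zP,\mu),\qquad l=0,\ldots,L.
\end{equation}
To prove it, note that $\Gamma\mu\preceq zP$ by Lemma~\ref{lem:one}(a). Hence
$D(\Gamma\mu,\mu)\le D(zP,\mu)$, and
\[
D(\pi^p,\mu)\le\sum_{n\ge0}D(\Gamma^{n+1}\mu,\Gamma^n\mu)\le2H\,D(zP,\mu).
\]
The two parts of Lemma~\ref{lem:one} give
$\Phi_l(p)\le z_{\mu,p}c_l+D(\pi^p,\mu)\le zc_l+D(\pi^p,\mu)$, which proves
(\ref{eq:key}).

(b) Let $z=\alpha z_{\pi^p,p}+(1-\alpha)z_{\pi^{p'},p'}$ with $0\le\alpha\le1$. Both
components have environment marginal $\nu$, so $z$ has frequencies
$\alpha p+(1-\alpha)p'$. Also $zP$ equals the state marginal of $z$. Thus
(\ref{eq:key}) is the convexity inequality. Taking instead $z=z_{\pi^{p'},p}$ and
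using (\ref{eq:pp}) gives
\[
\Phi_l(p)\le\Phi_l(p')+(2H+1)\sum_{k,a}\nu_k|p_{k,a}-p'_{k,a}|,
\]
so $\Phi_l$ is continuous. By (\ref{eq:same}) there is a rule $t$ with
$\pi^p\otimes t=z_{\pi^p,p}$. Then $\pi^pP_t=\pi^p$, so $\pi_t=\pi^p$ and the
average costs of $t$ are the $\Phi_l(p)$.

(c) Let $z_N$ be the average of the laws of $(S_n,u_n)$ over $n<N$. Its state
marginal is within $1/N$ of $z_NP$ in total variation, and its environment marginal
tends to $\nu$. Change $z_N$ by $o(1)$ in total variation to make the latter exactly
$\nu$, and let $p_N$ be the frequencies of the result. By (\ref{eq:key}),
$\Phi_l(p_N)\le z_Nc_l+o(1)$ for all $l$. Any limit point of $p_N$ has the required
property.
\end{proof}

We remove the constraints with an exact penalty. Let $\rho=1+1/\kappa$. Let
$B(p)=\max_{l\ge1}[\Phi_l(p)-\gamma_l]^+$, with $B=0$ if $L=0$, and put
\begin{equation}\label{eq:F}
F(p)=\frac{\Phi_0(p)+\rho B(p)}{1+\rho},\qquad \gap(p)=F(p)-\min_\Par F .
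\end{equation}
The function $F$ is convex and continuous, with values in $[0,1]$.

\begin{lemma}\label{lem:pen}
Under Assumptions \ref{as:mono}--\ref{as:slater},
$\max_{0\le l\le L}[\Phi_l(p)-\gamma_l]^+\le(1+\rho)\gap(p)$ for all $p\in\Par$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:convex}(c), some $p^\circ$ has
$\Phi_l(p^\circ)\le\gamma_l-\kappa$ for $l\ge1$. Mix $p$ with $p^\circ$, giving the
latter the weight $B(p)/(B(p)+\kappa)$. By convexity the mixture is feasible, and
$\gamma_0\le\Phi_0(p)+B(p)/\kappa$. Hence
\[
\Phi_0(p)+\rho B(p)-\gamma_0\ge\max\{B(p),\,\Phi_0(p)-\gamma_0\}\ge0 .
\]
The left side vanishes at an optimal $p$, so it equals $(1+\rho)\gap(p)$.
\end{proof}

\section{Deterministic Algorithm for the Convex Program}\label{sec:det}

In this section we suppose that round $i$ of a session at $p$ returns an estimate
$\hat F(p)$ with error at most $\zeta_i$. We need a search with two properties. It
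must open few sessions, because each one has to learn its thresholds afresh. It must
also request accurate, and hence long, rounds only at nearly optimal points.

The idea of cutting with noisy values of a convex function is due to Nemirovski and
Yudin \cite{NY83}. Agarwal et al.\ \cite{AFHKR13} adapted it to regret. We give a
self-contained version in which their pyramid construction is replaced by a climb on
a lattice. The climb ends where a smooth function nearly touches $F$ from above, as
in the variational principle of \cite{BP87}. At such a point the direction of a
subgradient is known approximately.

\subsection{Ellipsoid Method with Lattice Climbing}

We use the shallow cut form of the ellipsoid method. Below, $|\cdot|$ is the
Euclidean norm.

\begin{result}[{\cite[Sec.~3.3]{GLS88}}]\label{res:cut}
There is an absolute constant $c>0$ with the following property. For any unit vector
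$w\in\Real^d$, the set $\{y:\ |y|\le R,\ \langle w,y\rangle\le R/(2d)\}$ lies in an
explicit ellipsoid whose volume is at most $e^{-c/d}$ times that of the ball
$\{|y|\le R\}$.
\end{result}

Put
\[
\lambda=110^{-2}(d\Lambda)^{-3},\qquad R=8d\sqrt{\Lambda/\lambda},\qquad
M=400\sqrt d\,R/\lambda=O(d^6\Lambda^5).
\]
Start with a ball of radius $\sqrt d$ that contains $\Par$. In each iteration,
choose affine coordinates $y$ in which the current ellipsoid is $\{|y|\le R\}$. Let
$\ue_1,\ldots,\ue_d$ be the unit coordinate vectors and put $h(y)=F(y)-F(0)$.
Running round $i$ at both $y$ and $0$ gives an estimate $\hat h(y)$ with error at
most $2\zeta_i$.

\begin{enumerate}
\item {\em Feasibility.} If the ball $\{|y|\le R/(2d)\}$ is not contained in $\Par$,
it violates a defining inequality of $\Par$. Let $w$ be the outer unit normal of
that inequality and go to step 4.

\item {\em Finding a slope.} Open sessions at $0$ and at the points $\pm\ue_j$. Run
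rounds $i=0,1,\ldots$ at all of them until some $y^0\in\{\pm\ue_j\}$ has
$\hat h(y^0)\ge6\zeta_i$. Put $b=2\zeta_i$ for this $i$.

\item {\em Climbing.} To {\em measure} a point $y\in\mathbb Z^d$, open new sessions
at $y$ and $0$. Run rounds $i=0,1,\ldots$ until
\[
2\zeta_i\le\frac\lambda{10}\,\tilde h(y),\qquad\text{where }\tilde h(y)=\max\{\hat h(y),b\}.
\]
Store the {\em score} $\ln\tilde h(y)-\lambda|y|^2$. No point is measured twice in
an iteration. Start at $y^0$, and measure the current point $y$ and its neighbours
$y\pm\ue_j$. If some neighbour has a score larger by at least $\lambda$, move there
and repeat. Otherwise put $w=y/|y|$.

\item {\em Cutting.} Replace the ellipsoid by the one in Result~\ref{res:cut}.
\end{enumerate}

No stopping rule is needed, because the horizon interrupts the search.

\subsection{Accuracy and Number of Sessions}

\begin{proposition}\label{prop:search}
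Let $F:\Par\to[0,1]$ be convex and continuous. Consider the search for as long as
all returned estimates have the stated accuracy and all rounds satisfy $4^i\le T$.
Then every step is well defined, and:
\begin{enumerate}
\item[(a)] round $i$ is requested at $p$ only if $\gap(p)\le M\zeta_i$;
\item[(b)] there are $O(d^2\Lambda)$ iterations and $O(d^6\Lambda^5)$ sessions.
\end{enumerate}
\end{proposition}

\begin{proof}
We show by induction that every ellipsoid contains the set
$\Par^*=\{p\in\Par:\gap(p)\le1/T\}$. A feasibility cut preserves this. Consider an
iteration that reaches step 2.

{\em Step 1: the slope.} Let $h_0=\max_{j,\pm}h(\pm\ue_j)$, which is nonnegative by
convexity. Every coordinate of a subgradient of $F$ at $0$ is at most $h_0$ in
absolute value. The minimizer lies in the ball of radius $R$. Hence
\[
\gap(0)\le\sqrt d\,R\,h_0 .
\]
If step 2 requests round $i\ge1$, the test failed in round $i-1$, so
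$h_0\le8\zeta_{i-1}=16\zeta_i$. For $i=0$ the bound $h_0\le16\zeta_i$ is trivial. The
$2d+1$ points therefore have gap at most $16(\sqrt dR+1)\zeta_i\le M\zeta_i$. When
step 2 ends we have $h(y^0)\ge4\zeta_i$ and $\zeta_i\ge2^{-i}\ge T^{-1/2}$. Thus
\begin{equation}\label{eq:b}
h(y^0)\ge2b,\qquad \frac2{\sqrt T}\le b\le\frac12,\qquad \gap(0)\le8\sqrt d\,R\,b .
\end{equation}

{\em Step 2: the measurements.} Put $h^b=\max\{h,b\}$. After round $i$ of a
measurement, $|\tilde h(y)-h^b(y)|\le2\zeta_i$. So the final value satisfies
\begin{equation}\label{eq:rel}
|\ln\tilde h(y)-\ln h^b(y)|\le\lambda/8 .
\end{equation}
If round $i\ge1$ is requested, then
$h^b(y)\le2\zeta_{i-1}(10/\lambda+1)\le44\zeta_i/\lambda$. By (\ref{eq:b}), both
$\gap(y)$ and $\gap(0)$ are at most $9\sqrt dR\,h^b(y)\le M\zeta_i$. For $i=0$ we
have $\gap\le1\le M\zeta_0$. This proves (a) for the present iteration.

{\em Step 3: the climb is short.} The score of $y$ is at most
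$\lambda/8-\lambda|y|^2$, and the score of $y^0$ is at least $\ln b-\lambda$. If the
climb reaches $y$ after $m$ moves, then
\begin{equation}\label{eq:short}
m\lambda+\lambda|y|^2\le9\lambda/8-\ln b\le\Lambda .
\end{equation}
Hence $m\le\Lambda/\lambda$ and $|y|\le R/(8d)$. In particular $y$ and its
neighbours are interior points of $\Par$. The score never decreases, so
$\tilde h(y)\ge e^{-\lambda}\tilde h(y^0)$. By (\ref{eq:b}) and (\ref{eq:rel}) this
gives $h^b(y)\ge2be^{-5\lambda/4}>b$. Thus $h(y)=h^b(y)>b$, and $y\ne0$.

{\em Step 4: the direction of a subgradient.} Let $y$ be the final point of the
climb. Take a subgradient of $F$ at $y$, divide it by $h(y)$, and call the result
$g$. No neighbour improves the score by $\lambda$. So (\ref{eq:rel}) gives
\[
h(y\pm\ue_j)\le h(y)\exp(\pm2\lambda y_j+3\lambda).
\]
By (\ref{eq:short}) the exponent is at most $1$ in absolute value. We use convexity
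and the inequality $e^s\le1+s+s^2$ for $|s|\le1$ to obtain
\[
\pm g_j\le\frac{h(y\pm\ue_j)}{h(y)}-1\le\pm2\lambda y_j+4\lambda+8\lambda^2y_j^2 .
\]
Using both signs and (\ref{eq:short}),
\[
|g-2\lambda y|\le4\lambda\sqrt d+8\lambda\Lambda\le\theta,\qquad
\text{where }\theta=12\lambda\sqrt d\,\Lambda .
\]
On the other hand, $h(0)=0$ and convexity give $\langle g,y\rangle\ge1$. Hence
$|g|\ge1/|y|\ge\sqrt{\lambda/\Lambda}\ge9d\theta$, by the choice of $\lambda$. It
follows that $|2\lambda y|\ge8d\theta$.

{\em Step 5: the cut.} Let $y'\in\Par^*$. Then $F(y')\le F(0)+1/T\le F(y)$, because
$h(y)>b$. So $\langle g,y'-y\rangle\le0$, and
$\langle2\lambda y,y'-y\rangle\le2R\theta$. Dividing by $|2\lambda y|$,
\[
\langle w,y'\rangle\le|y|+\frac R{4d}\le\frac R{2d}.
\]
The new ellipsoid contains $\Par^*$, which completes the induction.

If $p^*$ minimizes $F$, then $\Par^*$ contains $p^*+(\Par-p^*)/T$. This set has
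volume $T^{-d}(A!)^{-K}\ge(dT)^{-d}$. The first ellipsoid has volume at most
$(2\sqrt d)^d$. By Result~\ref{res:cut} there are $O(d^2\Lambda)$ iterations. By
(\ref{eq:short}) each opens $O(d\Lambda/\lambda)=O(d^4\Lambda^4)$ sessions. This
proves (b).
\end{proof}

\section{Implementing Rank Policies without Knowledge of the Model}\label{sec:impl}

In this section we construct the sessions. The thresholds that implement $p$ are
quantiles of $\pi^p$, and $\pi^p$ depends on those thresholds. We solve this fixed
point problem by carrying out the iteration $\mu\mapsto\Gamma_p\mu$ on the
trajectory. The rules are fitted one time step after another, as in forward training
\cite{RB10}. Each round starts from the solution of the previous one, so the system
stays close to $\pi^p$ while it is being measured.

\subsection{Calibration of the Thresholds}

Round $i$ of a session at $p$ has an {\em input rule} $t$, which is arbitrary for
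$i=0$. It consists of {\em stages} $j=0,\ldots,\ell$. Stage $j$ produces a threshold
rule $t^j$ as follows.

\begin{enumerate}
\item Run $N=4^i$ consecutive {\em segments}. A segment applies $t$ for $\ell$ steps
(the {\em burn-in}), and then applies $t^0,\ldots,t^{j-1}$ for one step each. Record
the state reached at the end of each segment, with a fresh mark.

\item Suppose that $N_k$ of the recorded states have environment $k$. Let
$t^j_{k,a}$ be the $(\lfloor p_{k,a}N_k\rfloor+1)$-th largest of their marked
levels, or $-\infty$ if there is none. Exactly $\lfloor p_{k,a}N_k\rfloor$ of them
exceed this threshold.
\end{enumerate}

The rule $t^\ell$ is the input rule of round $i+1$. The estimate $\hat\Phi_l$ is the
average, over the segments of stage $0$, of the $l$-th cost observed at the last step
of the burn-in.

A complete round $i$ lasts between $\ell^24^i$ and $4\ell^24^i$ steps. Since
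$\ell\ge2$, every round that starts before time $T$ has $4^i\le T$.

\subsection{Bias and Cost of Calibration}

\begin{proposition}\label{prop:session}
Let Assumptions \ref{as:mono} and \ref{as:mix} hold. Let sessions be opened and
rounds be requested in any way that depends only on the past. There is an event of
probability at least $1-2/T$ on which the following holds for every round started
before time $T$, with point $p$ and index $i$, and for every $l$.
\begin{enumerate}
\item[(a)] The $l$-th average cost of the input rule is within $\zeta_i$ of
$\Phi_l(p)$. So is $\hat\Phi_l$, if the round is completed.
\item[(b)] Let $n<T$ be a time in a stage of the round, other than the first $\ell$
times of that stage. The conditional expectation of $c_l(S_n,u_n)$, given the
history at the start of the stage, is within $5\ell d\zeta_i$ of $\Phi_l(p)$.
\end{enumerate}
\end{proposition}

\begin{remark}
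The proof uses two distances. The iteration $\Gamma_p$ contracts in Kolmogorov
distance, and this keeps all the fitted rules close to the ideal rule. Once that is
known, the cost of running them is bounded in total variation.
\end{remark}

\begin{proof}
{\em Step 1: the good event.} Condition on the history at the start of stage $j$. If
the horizon interrupts the stage, imagine that it is run to its end. Put
$\mu_0=\pi_t$ and $\mu_{m+1}=\mu_mP_{t^m}$ for $m<j$. All these laws lie in $\M$.

Given the earlier segments, the state at the last step of a burn-in has a law within
$r_{\ell-1}\le T^{-3}$ of $\pi_t$. The records of the $N$ segments are therefore
within $NT^{-3}\le T^{-2}$, in total variation, of independent records. In those
records the final state has law $\mu_j$, and the costs at the last step of the
burn-in have means $(\pi_t\otimes t)c_l$.

Put $\delta_i=3\sqrt\Lambda\,2^{-i}$. Order the triples $(E,X,\omega)$
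lexicographically. Their law has no atoms, so its distribution function maps them to
uniform variables. The sets $\{E=k\}$ and $\{E=k,(X,\omega)>\tau\}$ are intervals in
this order. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90} bounds by
$2e^{-2N\epsilon^2}$ the probability that an empirical distribution function has
uniform error above $\epsilon$. Take $\epsilon=\delta_i/2$. For independent records,
the empirical frequencies of all these sets are then within $\delta_i$ of their
probabilities, except with probability $2e^{-9\Lambda/2}$. By Hoeffding's inequality,
all the cost averages are within $\delta_i$ of their means, except with probability
$2(L+1)e^{-18\Lambda}$.

Thus a stage fails with conditional probability at most $2T^{-2}$. At most $T$ stages
start. From now on we work on the event that none fails.

{\em Step 2: frequency errors.} For $\mu\in\M$ and a threshold rule $t'$, put
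\[
\err_\mu(t')=\sum_{k,a}\big|(\mu\otimes t')(E=k,u\ge a)-\nu_kp_{k,a}\big|\le A,
\]
and write $\err=\err_{\pi^p}$. By (\ref{eq:pp}) and (\ref{eq:same}),
\begin{equation}\label{eq:e1}
\tv{\mu\otimes t'-z_{\mu,p}}\le\err_\mu(t').
\end{equation}
For fixed $a$, the probability under $t'$ that $u\ge a$ is a function in $\V$. It
remains in $\V$ if it is set to zero in some environments. Splitting the environments
according to the sign of the difference between its integrals under $\mu$ and
$\pi^p$ gives
\begin{equation}\label{eq:e2}
\err(t')\le\err_\mu(t')+A\,\Delta(\mu,\pi^p).
\end{equation}
By Step 1 and the definition of $t^j$,
\begin{equation}\label{eq:e3}
\err_{\mu_j}(t^j)\le d\,(2\delta_i+1/N)\le\chi_i,\qquad\text{where }\chi_i=3d\delta_i .
\end{equation}

{\em Step 3: induction over the rounds.} We claim that the input rule of round $i$
satisfies
\begin{equation}\label{eq:ind}
\err(t)\le\eta_i=14AH\chi_i .
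\end{equation}
This holds for $i=0$ because $\eta_0\ge A$. Suppose that it holds for $i$. By
(\ref{eq:e1}), $\tv{\pi^pP_t-\pi^p}\le\eta_i$. Summing along the iterates of $P_t$
gives
\begin{equation}\label{eq:stat}
\tv{\pi_t-\pi^p}\le2H\eta_i .
\end{equation}
By (\ref{eq:e1}) and (\ref{eq:e3}), $\Delta(\mu_{m+1},\Gamma_p\mu_m)\le2\chi_i$. The
contraction (\ref{eq:contract}) now gives
\[
\Delta(\mu_j,\pi^p)\le\Delta(\Gamma_p^j\mu_0,\pi^p)
+\sum_{m<j}\Delta\big(\Gamma_p^{j-1-m}\mu_{m+1},\Gamma_p^{j-m}\mu_m\big)
\le r_j\,\Delta(\pi_t,\pi^p)+4H\chi_i .
\]
By (\ref{eq:e2}) and (\ref{eq:e3}),
\begin{equation}\label{eq:tj}
\err(t^j)\le5AH\chi_i+A\,r_j\,\Delta(\pi_t,\pi^p).
\end{equation}
For $j=\ell$ use $\Delta\le2$ and $r_\ell\le T^{-3}\le\chi_i$. This gives
$\err(t^\ell)\le7AH\chi_i=\eta_{i+1}$, which proves (\ref{eq:ind}).

{\em Step 4: proof of (a).} By (\ref{eq:e1}) and (\ref{eq:stat}), the average cost
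$(\pi_t\otimes t)c_l$ is within $(2H+1)\eta_i\le42AH^2\chi_i$ of $\Phi_l(p)$. The
estimate has a further error of at most $\delta_i$. The total is at most
$43AH^2\chi_i\le\zeta_i$.

{\em Step 5: proof of (b).} By (\ref{eq:stat}), $\Delta(\pi_t,\pi^p)\le4H\eta_i$. So
(\ref{eq:ind}) and (\ref{eq:tj}) show that every rule used in the round has
$\err\le61A^2H^2\chi_i$.

Given the history at the start of the stage, the sequence of rules used in it is
fixed. Let $n_0$ be the start of the last burn-in that is complete by time $n$. Then
$\ell\le n-n_0<3\ell$. Replacing the law of $S_{n_0}$ by $\pi^p$ changes the law of
$(S_n,u_n)$ by at most $r_\ell$ in total variation. For any law $\mu$ and rule $t'$,
(\ref{eq:e1}) gives
\[
\tv{\mu P_{t'}-\pi^p}\le\tv{\mu\otimes t'-z_{\pi^p,p}}\le\tv{\mu-\pi^p}+\err(t').
\]
Apply this at the times $n_0,\ldots,n$. The law of $(S_n,u_n)$ is then within
$r_\ell+183\,\ell A^2H^2\chi_i\le5\ell d\zeta_i$ of $z_{\pi^p,p}$, which proves (b).
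\end{proof}

\section{Learning Algorithm for the Monotone Constrained MDP}\label{sec:main}

We now run the search of Sec.\ref{sec:det} with the sessions of Sec.\ref{sec:impl}.
Inaccurate estimates could make a step of the search impossible, or make it exceed
the bounds of Proposition~\ref{prop:search}(b). In that case the controller takes
action $0$ until time $T$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:mono}--\ref{as:slater} hold. There is an absolute constant
$C$ such that, for every closed $\X\subset\Real$, every initial law and every $T$,
the algorithm of Sec.\ref{sec:guide} satisfies
\[
\Reg(T)\le\mathcal B\,\sqrt T,\qquad \mathcal B=C\,\kappa^{-1}H^4d^{11}\Lambda^{10}.
\]
Moreover, with probability at least $1-2/T$, the stationary threshold policy $\hat t$
that it returns satisfies
\[
J_l(\hat t)\le\gamma_l+\mathcal B/\sqrt T,\qquad l=0,\ldots,L.
\]
\end{theorem}

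\begin{remark}
1. A policy that is $\epsilon$-optimal and $\epsilon$-feasible is therefore found from
one trajectory of length $\epsilon^{-2}$ times a polynomial in $d$, $H$, $1/\kappa$
and $\log((L+1)/\epsilon)$.

2. The exponent of $T$ is optimal by Theorem~\ref{thm:lower}(a). We have not
optimized the other exponents, and the constants are too large to serve as practical
tuning rules.
\end{remark}

\begin{proof}
Work on the event of Proposition~\ref{prop:session}. An error of at most $\zeta_i$ in
each $\Phi_l$ causes an error of at most $\zeta_i$ in $F$. Hence
Proposition~\ref{prop:search} applies. A session has at most $\Lambda$ rounds, so the
total number of rounds is at most some $Q=O(d^6\Lambda^6)$.

Let $m_{n,l}$ be the conditional expectation of $c_l(S_n,u_n)$, given the history at
the start of the stage that contains $n$. A final period under action $0$, if there is
one, counts as a stage. The length of a stage is known when it starts, so
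$\esp\,m_{n,l}=\esp\,c_l(S_n,u_n)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Reg(T)\le\esp\sum_{n<T}\max_l\,[m_{n,l}-\gamma_l]^+ .
\end{equation}
The complement of the good event contributes at most $2$. On the good event, the
first $\ell$ times of all the stages contribute at most $\ell(\ell+1)Q$.

Let $n$ be any other time, in a round with index $i$. Lemma~\ref{lem:pen},
Proposition~\ref{prop:search}(a) and Proposition~\ref{prop:session}(b) bound its term
in (\ref{eq:jensen}) by $M'\zeta_i$, where
\[
M'=(1+\rho)M+5\ell d=O(\kappa^{-1}Hd^6\Lambda^5).
\]
Suppose that $\tau\ge1$ steps of this round take place before time $T$. Then
$\tau\le4\ell^24^i$, so
\begin{equation}\label{eq:zeta}
\zeta_i\le2\ell G/\sqrt\tau .
\end{equation}
The round therefore contributes at most $2\ell GM'\sqrt\tau$. The lengths $\tau$ sum
to $T$, so the Cauchy--Schwarz inequality gives
\[
\Reg(T)\le2+\ell(\ell+1)Q+2\ell GM'\sqrt{QT}.
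\]
Since $\ell G=O(H^3d^2\Lambda^{3/2})$, this is the first claim.

Some round has $\tau\ge T/Q$. By (\ref{eq:zeta}), the largest index $i$ of a started
round satisfies $\zeta_i\le2\ell G\sqrt{Q/T}$. By Lemma~\ref{lem:pen},
Proposition~\ref{prop:search}(a) and Proposition~\ref{prop:session}(a), the input rule
of that round has $J_l\le\gamma_l+M'\zeta_i$ for all $l$. This is the second claim.
\end{proof}

\section{Case Study: Power Control over a Correlated Fading Channel}

A transmitter holds a backlog $X_n\in[0,\infty)$ and observes a Markov channel $E_n$
with transition matrix $\Pi$. It chooses a power level $a$. The transmission succeeds
with probability $f(k,a)$, which is nondecreasing in $a$, and success clears the
backlog. After a failure, the next backlog has a law $q(\cdot\mid x,k)$ that is
stochastically nondecreasing in $x$. For example, it may be $x$ plus an arriving
workload with an arbitrary distribution. The level can equally be the age of the last
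delivered update or the error of a remote estimator.

For $y\ge0$ the tail probability is
\[
\Pi(k,k')\,\big(1-f(k,a)\big)\,q\big((y,\infty)\mid x,k\big),
\]
which is regular. For $y<0$ it equals $\Pi(k,k')$. An energy cost $c_0(k,a)$ is
regular, and so is a penalty $c_1(x,k)$ that is nondecreasing in $x$. The choice
$c_1=\mathbf 1_{\{x>x_0\}}$ gives a constraint on the outage probability. Thus
Assumption~\ref{as:mono} holds.

Suppose that $f\ge\underline f>0$, and that every row of $\Pi$ dominates $\sigma$
times a fixed probability vector. Then every row of $P$ dominates
$\sigma\underline f$ times a fixed law. So Assumption~\ref{as:mix} holds with
$H=\lceil1/(\sigma\underline f)\rceil$. If the outage constraint can be met with a
margin, Theorem~\ref{thm:main} gives regret and violation of order $\sqrt T$, up to
logarithms, with $\Pi$, $f$ and $q$ unknown.

In the case study of \cite{KV} a success removes one packet rather than the whole
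backlog. That model does not satisfy Assumption~\ref{as:mono}, and our theorem does
not cover it. Its kernel is described by finitely many parameters, whereas $q$ above
is an arbitrary monotone kernel.

\section{Perspective. Which Structure Makes Learning Fast}

We now show that the rate in Theorem~\ref{thm:main} is optimal, and that two natural
weakenings of Assumption~\ref{as:mono} destroy it.

\begin{theorem}\label{thm:lower}
Let $L=0$ and fix a horizon $T\ge2$. For every learning algorithm there are finite
MDPs satisfying Assumption~\ref{as:mix} with the following properties.
\begin{enumerate}
\item[(a)] For given $K,A$ with $T\ge2d$: Assumption~\ref{as:mono} holds, $H=1$, and
$\Reg(T)\ge c\sqrt{dT}$ for an absolute constant $c>0$.
\item[(b)] With $K=A=H=1$: the cost and the tail probabilities are nondecreasing in
$x$, and $\Reg(T)\ge T^{2/3}/64$.
\item[(c)] With $K=A=1$ and a given $H\ge2$: a threshold policy is optimal, and
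$\Reg(T)\ge T^{1-4/H}/(2H)-1$.
\end{enumerate}
\end{theorem}

\begin{remark}
The constructions are of standard types. Part (a) is the bandit bound of
\cite{ACFS02}, and (b) adapts the lower bound for bandits with covariates \cite{RZ10}.
Part (c) hides one good leaf in a tree. It shows that the {\em conclusion} of a
structural theorem is of little use for learning without its {\em hypotheses}.
\end{remark}

\begin{proof}
(a) Take one level and an i.i.d.\ uniform environment, and put
$m=\lfloor T/K\rfloor\ge A+1$. The proof of \cite[Theorem 5.1]{ACFS02} gives a prior
on Bernoulli bandits with $A+1$ arms under which $m$ plays lose at least
$c'\sqrt{Am}$ in expectation against the best mean. Draw such a bandit independently
for each environment. Each environment occurs at least $m$ times with probability at
least $1/2$, independently of the bandits. The expected regret is at least
$Kc'\sqrt{Am}/2$.

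(b) Let $m=\lceil T^{1/3}\rceil$ and let the levels be i.i.d.\ uniform on
$\{1,\ldots,m\}$. The costs are Bernoulli with means
\[
c_0(x,0)=\frac13+\frac x{4m},\qquad c_0(x,1)=c_0(x,0)+\frac{\sigma_x}{12m},
\]
where the $\sigma_x$ are independent uniform signs. Both means increase with $x$ and
lie in $[1/3,2/3]$. Changing $\sigma_x$ changes one observation at level $x$ by a
relative entropy of at most $1/(8m^2)$. It therefore changes the law of the history by
a relative entropy of at most $T/(8m^3)\le1/8$, and by at most $1/4$ in total
variation. So at each time the worse action is chosen with probability at least $3/8$.
The expected regret is at least $T/(32m)\ge T^{2/3}/64$.

(c) The states are the nodes of a complete binary tree of depth
$m=\lceil2\log_2T\rceil$. Number them so that each node lies above its left subtree
and below its right subtree. At an internal node, action $1$ leads to the left child
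and action $0$ to the right child. A leaf leads to the root. At every step, with
probability $1/H$, the state goes to the root instead. Since $(1-1/H)^H\le1/2$,
Assumption~\ref{as:mix} holds. The cost is $0$ at a uniformly chosen leaf $x^*$ and
$1$ elsewhere.

The law of the length of an excursion from the root does not depend on the actions,
and its mean is at most $H$. An excursion reaches $x^*$ with probability at most
$(1-1/H)^m$. The threshold policy that takes action $1$ exactly when $x>x^*$ attains
this probability. It is therefore optimal, and
\[
1-\gamma_0\ge\frac{(1-1/H)^m}H\ge\frac{4^{-m/H}}H\ge\frac{T^{-4/H}}{2H}.
\]
Until a learner visits $x^*$, its observations are those of the MDP with constant cost
$1$. So it visits $x^*$ before time $T$ with probability at most $T2^{-m}$. Its
expected number of steps with zero cost is at most $T^22^{-m}\le1$. Hence its expected
regret is at least $T(1-\gamma_0)-1$.

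In each part the bound holds on average over the random model, and so for some model.
\end{proof}

\section{Conclusions and Extensions}

Under the classical supermodularity conditions, a constrained MDP can be learned in
real time with regret of order $\sqrt T$, up to logarithms, however many levels it
has. The number of thresholds takes the place of the number of states. The reason is
that rank coordinates turn the dynamics into a contraction and the control problem
into a convex program.

Three questions remain open. The first is the correct dependence on $d$ and $H$; the
exponent of $d$ lies between $1/2$ and $11$. Weak derivative estimates of the gradient
of $\Phi_l$ might give a better exponent, and a constant step size algorithm that can
track a changing model. The second is whether Assumption~\ref{as:mix} is needed for
all threshold rules, since the contraction (\ref{eq:contract}) uses only the mixing of
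action $0$. The third is whether the theorem extends to an environment that is
influenced by the level or the action, and more generally to partial orders of bounded
width.

\end{document}
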